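\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcounter{example}
\newenvironment{example}{\refstepcounter{example}\par\bigskip
\noindent\textit{Example~\theexample.} \rmfamily}{\hfill$\dashv$\bigskip}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Cyclicity and Witness Size in Bag Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A collection of bags (multisets) is globally consistent if its members
  are marginals of a single bag, called a witness. Atserias and Kolaitis
  showed that, over an acyclic schema, a globally consistent collection
  has a witness with no more distinct tuples than the given bags have
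  together. Their bound for cyclic schemas carries an extra logarithmic
  factor. We determine, for every schema with unrestricted attribute
  domains, how much of this factor is needed. We compare the number of
  distinct tuples in a smallest witness with the number of linearly
  independent marginal constraints, which is the bound that
  Carath\'eodory's Theorem gives for fractional witnesses. We first show
  that the worst-case ratio of the two is~$1$ for every acyclic schema and
  at least~$10/9$ for every cyclic one. We then show that, for every schema
  whose degree of cyclicity in the sense of Gyssens is~$\kappa$, this ratio
  lies between $(1/4-o(1))\log_2\kappa$ and $(1/2+o(1))\log_2\kappa$ as
  $\kappa\to\infty$. The constant~$1/2$ is attained by an explicit family
  of schemas. When all bags are binary, the lower bounds hold even relative
  to the total number of distinct tuples in the input.
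\end{abstract}

\section{Introduction} \label{sec:intro}

One of the oldest questions in database theory is whether a collection of
relations arises from one universal relation by taking projections.
Honeyman, Ladner, and Yannakakis~\cite{HLY80} proved that this question is
NP-complete, while Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY83} proved
that it reduces to pairwise consistency exactly when the schema is acyclic.
Although the schema governs the difficulty of finding a universal relation,
a small one exists whenever any does. If the given relations have~$N$
tuples in total, then it suffices to keep one extension of each of them.
Probability distributions behave in the same way, since Carath\'eodory's
Theorem turns any joint distribution with the required marginals into one
with at most~$N$ atoms.

Atserias and Kolaitis~\cite{AK21} developed the corresponding theory for
bags. A bag whose marginals are the given bags is called a witness to their
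global consistency, and we measure its size by the number of its distinct
tuples. Neither of the two arguments above applies to bags: the first one
ignores multiplicities, and the second one makes them fractional. For
acyclic schemas, Atserias and Kolaitis nevertheless recovered the bound~$N$
\cite[Theorem~6]{AK21}. For arbitrary schemas, they proved a bound in which
an input tuple of multiplicity~$b$ is charged~$\log(b+1)$ instead of~$1$
\cite[Theorem~3]{AK21}, and they used it to place the global consistency
problem for bags in~NP. This leaves two questions. Does the first bound
need acyclicity? For which schemas is a logarithmic factor really there?

Our goal in this paper is to answer these questions schema by schema. The
number~$N$ can be inflated by adding bags that only repeat what other bags
say, so we compare the size of a smallest witness with the \emph{rank} of
the collection, that is, the number of linearly independent marginal
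constraints. The rank is at most~$N$, and it still bounds the size of a
smallest witness for relations and for probability distributions. We
write~$\gamma(H)$ for the supremum, over all globally consistent
collections of bags over a schema~$H$, of the size of a smallest witness
divided by the rank. The domains of the attributes are not restricted.

Our first result is a new characterization of acyclicity, with a gap:
$\gamma(H)=1$ if~$H$ is acyclic, and $\gamma(H)\geq 10/9$ if~$H$ is cyclic.
Our main result determines~$\gamma(H)$ for every~$H$ up to an absolute
constant factor. The relevant parameter is the \emph{degree of
cyclicity}~$\kappa$ of Gyssens~\cite{Gys86}, which is the largest number of
hyperedges in a part that remains when~$H$ is cut along single hyperedges
for as long as possible. We show that
\[
  (1/4-o(1))\log\kappa \;\leq\; \gamma(H) \;\leq\; (1/2+o(1))\log\kappa,
\]
where logarithms are to base~$2$ and the error terms depend only
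on~$\kappa$ and vanish as~$\kappa$ grows. Thus, a class of schemas has
witnesses of size linear in the rank if and only if its degree of cyclicity
is bounded. Bounded treewidth does not suffice: the ratio is~$1$ for a path
with~$m$ edges, and it becomes~$\Theta(\log m)$ when one more edge closes
the path into a cycle. If the schema is a graph, or if it cannot be cut at
all, then our lower bounds hold with~$N$ in place of the rank. In
particular, forests are the only graphs for which the bound~$N$ is valid.

The main difficulty is that the lower bound has to hold for a schema that
we do not get to choose. We show that a schema with~$m\geq3$ hyperedges
that cannot be cut simulates $m$-dimensional contingency tables with
prescribed line sums. We then show that, for a sparse random table, every
integer table with the same line sums and no new non-zero cells must use
almost all of the original cells. One extra dimension rules out new cells
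at a negligible cost.

Finally, we show that the constant~$1/2$ is attained by the complete
bipartite graphs~$K_{2,n}$. The same examples need witnesses of
size~$\Omega(N\log N)$, and they come within a factor of~$2+o(1)$ of the
general bound of Atserias and Kolaitis. We do not know whether the
constant~$1/4$ can be raised.

\paragraph{Related Work}
The witnesses for a collection of bags are the non-negative integer
solutions of a system of linear equations. Eisenbrand and
Shmonin~\cite{ES06} proved the support bound for such systems that is used
in~\cite{AK21}, and sharper bounds were later obtained by Aliev et
al.~\cite{ADE18} and by Berndt et al.~\cite{BBJ23}. For a schema with~$m$
hyperedges, the determinant bound of~\cite{ADE18} and Hadamard's inequality
already yield $\gamma(H)\leq(1/2+o(1))\log m$. What is new in our upper
bound is that~$m$ is replaced by~$\kappa$, which can be arbitrarily
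smaller, with no loss in the constant. The counting argument in its proof
goes back to the work of Erd\H{o}s and R\'enyi~\cite{ER63} on coin
weighing; see~\cite{Pip77} for the entropy version.

The lower bounds in~\cite{ADE18,BBJ23} use matrices with large entries.
Matrices of zeros and ones that force large supports come from the
coin-weighing constructions of Lindstr\"om~\cite{Lin65} and of Knop,
Pilipczuk, and Wrochna~\cite{KPW18}, and we use such a matrix
for~$K_{2,n}$. Over a prescribed schema, however, the matrix cannot be
chosen freely, because its columns are all the tuples of a join. De Loera
and Onn~\cite{DO06} showed that three-dimensional tables with given line
sums can encode every bounded integer program, but their encoding adds
equations and does not preserve the ratio studied here. We are not aware of
an earlier lower bound on this ratio for a prescribed schema. Our estimate
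for the line sums of a random table adapts the random-order method that
Radhakrishnan~\cite{Rad97} used for permanents and that Linial and
Luria~\cite{LL14} used for high-dimensional permutations. The degree of
cyclicity was introduced in the study of join dependencies
by Gyssens~\cite{Gys86}, who also related it to $k$-wise consistency of
relations; see~\cite{JCG94} for its combinatorial theory.

\section{Preliminaries} \label{sec:prelims}

We write $[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$. The symbols $\log$
and~$\ln$ denote the binary and the natural logarithm. Every attribute has
a countably infinite domain, so the elements of any finite set may serve as
its values.

\paragraph{Bags and Witnesses}
A \emph{bag}~$R$ over a finite set~$X$ of attributes assigns a non-negative
integer multiplicity~$R(t)$ to every $X$-tuple~$t$, in such a way that the
\emph{support} $R'=\{t:R(t)>0\}$ is finite. For $Z\subseteq X$, we
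write~$t[Z]$ for the restriction of~$t$ to~$Z$. The \emph{marginal}~$R[Z]$
is the bag over~$Z$ given by $R[Z](r)=\sum_{t:t[Z]=r}R(t)$.

A schema is a hypergraph $H=(V,E)$, where~$E$ is a non-empty finite family
of non-empty finite sets of attributes and~$V$ is their union. We call~$H$
a \emph{graph} if every hyperedge has exactly two vertices. A
\emph{collection} over~$H$ is a family $D=(R_X:X\in E)$ in which~$R_X$ is a
bag over~$X$. A \emph{witness} for~$D$ is a bag~$W$ over~$V$ with
$W[X]=R_X$ for all $X\in E$. For brevity, we call~$D$ \emph{consistent} if
it has a non-empty witness. In this case, we put
\[
  N(D)=\sum_{X\in E}|R_X'|
  \qquad\text{and}\qquad
  w(D)=\min\{|W'|: W \text{ is a witness for } D\}.
\]

\paragraph{The Rank of a Collection}
Let~$J(D)$ be the join of the supports, that is, the set of $V$-tuples~$t$
with $t[X]\in R'_X$ for all $X\in E$. It contains the support of every
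witness. Let~$M(D)$ be the matrix with a row~$(X,r)$ for each $X\in E$ and
$r\in R'_X$ and with a column for each $t\in J(D)$, whose entry is~$1$ if
$t[X]=r$ and~$0$ otherwise. As in~\cite{AK21}, the witnesses for~$D$ are
the non-negative integer solutions of
\begin{equation} \label{eqn:system}
  M(D)\,x=b, \qquad\text{where } b_{(X,r)}=R_X(r).
\end{equation}
We write~$\rk(D)$ for the rank of~$M(D)$ over the reals, and we define
\[
  \gamma(H)=\sup\{w(D)/\rk(D): D \text{ is a consistent collection over } H\}.
\]
Clearly $\rk(D)\leq N(D)$, and the marginals of a single tuple show that
$\gamma(H)\geq1$. Every vertex of the polytope of non-negative real
solutions of~\eqref{eqn:system} has at most~$\rk(D)$ non-zero coordinates,
so~$\gamma(H)$ measures the cost of integrality.

The \emph{reduction} of~$H$ is obtained by deleting the hyperedges that are
contained in other hyperedges, and~$H$ is \emph{reduced} if there are none.
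For a consistent collection, such a deletion leaves the join unchanged and
removes only equations that are sums of remaining ones. Hence it affects
none of $w(D)$, $\rk(D)$, and~$\gamma(H)$.

\paragraph{Acyclic Hypergraphs}
A \emph{join tree} for~$H$ is a tree on~$E$ in which the hyperedges
containing any given vertex form a subtree. The \emph{primal graph} of~$H$
joins two vertices if they lie in a common hyperedge. The hypergraph~$H$ is
\emph{chordal} if this graph is chordal, and \emph{conformal} if each of
its cliques lies in a hyperedge. By~\cite[Theorem~3.4]{BFMY83}, being
acyclic, having a join tree, and being both chordal and conformal are
equivalent properties.

\paragraph{Degree of Cyclicity}
A \emph{split} of $H=(V,E)$ at a hyperedge~$X$ is a pair of hypergraphs
$(V_1,E_1)$ and $(V_2,E_2)$, called its \emph{sides}, each with at least
two hyperedges, such that
\[
  E_1\cup E_2=E,\qquad E_1\cap E_2=\{X\},\qquad V_1\cap V_2=X.
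\]
Let~$\Gamma_X$ be the graph on $E\setminus\{X\}$ in which~$Y$ and~$Z$ are
adjacent if $Y\cap Z\not\subseteq X$. There is a split at~$X$ exactly
when~$\Gamma_X$ has more than one component. A \emph{block} is a reduced
hypergraph with no split. The \emph{pieces} of~$H$ are defined recursively:
the reduction of~$H$ is a piece, and so is each side of a split of a piece.
The \emph{blocks of~$H$} are the pieces that are blocks, and the
\emph{degree of cyclicity}~$\kappa(H)$ is the largest number of hyperedges
in a block of~$H$. In~\cite{Gys86,JCG94}, which deal with reduced connected
hypergraphs, the pieces appear under the name of \emph{hinges}. We will use
only the definition just given.

For every $m\geq3$, the cycle~$C_m$ with~$m$ edges is a block. So is the
hypergraph~$H_m$ whose hyperedges are the~$m$ subsets of
$\{A_1,\ldots,A_m\}$ of size~$m-1$. The next two facts are known
(see~\cite{Gys86,JCG94}), and we include their short proofs.

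\begin{lemma} \label{lem:pieces}
  For every hypergraph~$H$, the following statements hold.
  \begin{enumerate} \itemsep=0pt
  \item If~$B$ is a piece of~$H$ with vertex set~$U$ and~$Y$ is a hyperedge
    of~$H$, then $Y\cap U$ is contained in a hyperedge of~$B$.
  \item $H$ is acyclic if and only if $\kappa(H)\leq2$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The first statement holds for the reduction of~$H$. It passes to each
  side of a split at~$X$, because the hyperedges of the other side meet
  that side only inside~$X$.

  If $\kappa(H)\leq2$, then every block of~$H$ has a join tree. Join trees
  for the sides of a split at~$X$ can be glued at~$X$, so the reduction
  of~$H$ has a join tree, and hence so does~$H$. Conversely, if~$H$ is
  chordal and conformal, then so is each of its blocks, by the first
  statement. Thus every block of~$H$ has a join tree. An inner node of this
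  tree would give a split, so the tree has at most two nodes.
\end{proof}

\section{Witnesses for Line Sums} \label{sec:lines}

We begin with the hypergraphs~$H_m$. A bag over $A_1,\ldots,A_m$ is an
$m$-dimensional table. A \emph{line in direction~$i$} is a set of tuples
obtained by fixing all coordinates except the $i$-th one, and the marginals
of a table over~$H_m$ are its line sums. In this section we prove the
following result, whose last assertion will be needed only for graphs.

\begin{theorem} \label{thm:lines}
  There are numbers $c_3,c_4,\ldots$, all at least~$10/9$ and satisfying
  $c_m\geq(1/4-o(1))\log m$, with the following property. For each
  $m\geq3$, there are non-empty bags $T_1,T_2,\ldots$ whose collections
  $D_1,D_2,\ldots$ of marginals over~$H_m$ satisfy
  \[
    \liminf_{j\to\infty}\; w(D_j)/N(D_j)\;\geq\; c_m .
  \]
  Moreover, every projection of~$T_j'$ on $m-2$ attributes has $o(w(D_j))$
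  tuples as $j\to\infty$.
\end{theorem}

The proof uses four lemmas. The first one says that an extra dimension can
be used to confine the witnesses to a chosen set of cells.

\begin{lemma} \label{lem:lift}
  Let $k\geq3$, let~$T$ be a non-empty bag over $A_1,\ldots,A_k$, and
  let~$D$ be its collection of marginals over~$H_k$. Assume that every
  witness~$W$ for~$D$ with $W'\subseteq T'$ has $|W'|\geq w_0$. For
  $Q\geq1$, let~$T^Q$ be the bag with support $T'\times[Q]$ given by
  $T^Q(p,a)=T(p)$, and let~$D^Q$ be its collection of marginals
  over~$H_{k+1}$. Then
  \[
    N(D^Q)=Q\,N(D)+|T'| \qquad\text{and}\qquad w(D^Q)\geq Q\,w_0 .
  \]
\end{lemma}

\begin{proof}
  The marginal of~$T^Q$ that omits~$A_{k+1}$ has support~$T'$. Each of the
  other marginals consists of~$Q$ disjoint copies of a bag of~$D$. This
  gives the value of~$N(D^Q)$. It also shows that if~$W$ is a witness
  for~$D^Q$, then each of the~$Q$ slices $p\mapsto W(p,a)$ is a witness
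  for~$D$ whose support lies in~$T'$.
\end{proof}

\subsection{An Explicit Table in Three Dimensions}

\begin{lemma} \label{lem:triangle}
  For every $Q\geq1$, there is a bag~$T$ over $A_1,A_2,A_3$ with
  $|T'|=10Q^{11}$ that is the only witness for its collection~$D$ of
  marginals over~$H_3$, and such that $N(D)=9Q^{11}+11Q^{10}$. Each
  attribute takes at most~$4Q^9$ values in~$T'$.
\end{lemma}

\begin{proof}
  Let~$G$ be the graph with vertices $v_0,\ldots,v_8$, indexed modulo~$9$,
  and one more vertex~$v_*$. It has the nine \emph{inner} edges
  $v_iv_{i+1}$ and a set~$O$ of eleven \emph{outer} edges, namely the nine
  edges $v_iv_{i+2}$ together with $v_*v_0$ and~$v_*v_1$. The triangles
  of~$G$ are the nine sets $\Delta_i=\{v_i,v_{i+1},v_{i+2}\}$ and the set
  $\Delta_*=\{v_0,v_1,v_*\}$. Every outer edge lies in exactly one
  triangle. The inner edge $v_iv_{i+1}$ lies in $\Delta_{i-1}$
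  and~$\Delta_i$, and also in~$\Delta_*$ if $i=0$. Giving~$v_i$ the color
  $i\bmod3$ and~$v_*$ the color~$2$ is a proper coloring, and we identify
  the three colors with the three attributes.

  For a function $g:O\to[Q]$ and a vertex~$v$, let~$v^g$ be the pair formed
  by~$v$ and the restriction of~$g$ to the outer edges that do not
  contain~$v$. For a triangle~$\Delta$, let~$\Delta^g$ be the tuple that
  has the value~$v^g$ at the color of~$v$, for each $v\in\Delta$. Let~$T$
  consist of all tuples~$\Delta^g$, each with multiplicity~$1$. Every
  vertex lies on at least two outer edges and every color has at most four
  vertices, so each attribute takes at most~$4Q^9$ values.

  If~$uv$ is an inner edge, then $(u^g,v^g)$ determines~$g$. Every triangle
  has an inner edge, so $|T'|=10Q^{11}$. If~$uv$ is an outer edge, then
  $(u^g,v^g)$ records exactly the values of~$g$ outside~$uv$. Thus each
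  inner edge contributes~$Q^{11}$ tuples to~$D$, and each outer edge
  contributes~$Q^{10}$ tuples of multiplicity~$Q$. This gives the value
  of~$N(D)$.

  Consider a tuple in~$J(D)$. The vertices in its three values form a
  triangle~$\Delta$. The three partial functions in its values are pairwise
  compatible, so they have a common extension~$g$, and the tuple
  is~$\Delta^g$. Hence $J(D)=T'$.

  Now let~$W$ be a witness for~$D$. Fix~$g$, and put $y_i=W(\Delta_i^g)$
  and $y_*=W(\Delta_*^g)$. The inner edges give the equations
  \[
    y_8+y_0+y_*=3, \qquad y_{i-1}+y_i=2 \quad (1\leq i\leq 8).
  \]
  Their sum is $2(y_0+\cdots+y_8)+y_*=19$, so~$y_*$ is odd. Therefore
  $W(\Delta_*^g)\geq1$ for every~$g$. The outer edge $v_*v_0$ partitions
  these numbers into groups of~$Q$ with sum~$Q$, so all of them equal~$1$.
  It follows that $y_{i-1}+y_i=2$ all the way around a cycle of odd length,
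  which forces $y_i=1$ for every~$i$. Thus $W=T$.
\end{proof}

\subsection{Random Tables in Many Dimensions}

We now work in the grid~$[L]^k$, and lines are understood to be lines of
this grid. The next lemma bounds the probability that random points have
prescribed line sums. The sums in different directions are far from
independent, yet the bound has the form that independence would give. Its
proof adapts the random-order argument of~\cite{Rad97,LL14}. Put
\[
  \varphi_k(L)=\int_0^1\ln\bigl(1+L^{-1/2}\,\tau^{-(k-1)}\bigr)\,d\tau .
\]
For fixed~$k$, dominated convergence shows that $\varphi_k(L)\to0$ as
$L\to\infty$.

\begin{lemma} \label{lem:anticoncentration}
  Let $k,L\geq2$. Let $\lambda_1,\ldots,\lambda_u$ be a list of lines
  of~$[L]^k$, all in the same direction, in which no line occurs more
  than~$\sqrt L$ times. Let~$\mathcal L$ be the set of lines in the other
  $k-1$ directions, and let $(b_\ell:\ell\in\mathcal L)$ be non-negative
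  integers. Choose points $p_j\in\lambda_j$ uniformly and independently.
  Then
  \[
    \Pr\bigl[\,|\{j:p_j\in\ell\}|=b_\ell \text{ for all } \ell\in\mathcal L\,\bigr]
    \;\leq\; e^{u\varphi_k(L)}\prod_{\ell\,:\,b_\ell>0}b_\ell^{-1/2}.
  \]
\end{lemma}

\begin{proof}
  Let~$\Omega$ be the set of sequences $\mathbf p=(p_1,\ldots,p_u)$ in the
  event, and let $P=|\Omega|/L^u$ be its probability. We may assume that
  $\Omega\neq\emptyset$, in which case $\sum_\ell b_\ell=(k-1)u$.

  Fix an ordering of~$[u]$, and consider the following procedure, which
  chooses the points in that order. When index~$j$ is reached, let~$r_\ell$
  be~$b_\ell$ minus the number of earlier indices whose points lie
  on~$\ell$. For $p\in\lambda_j$, put
  \[
    \omega(p)=\prod_{\ell\in\mathcal L\,:\,p\in\ell}\frac{r_\ell}{b_\ell},
    \qquad\text{and let}\qquad
    Z_j=\frac1L\sum_{p\in\lambda_j}\omega(p),
  \]
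  where $0/0$ is read as~$0$. The procedure aborts if $Z_j=0$, and
  otherwise it chooses $p_j=p$ with probability $\omega(p)/(LZ_j)$.
  No~$r_\ell$ ever becomes negative, so $0\leq\omega(p)\leq1$.

  Along a sequence $\mathbf p\in\Omega$, the points chosen on a line~$\ell$
  see the values $r_\ell=b_\ell,b_\ell-1,\ldots,1$ in turn. Hence the
  procedure outputs~$\mathbf p$ with probability $K/(L^u\prod_jZ_j)$, where
  $K=\prod_{\ell:b_\ell>0}b_\ell!/b_\ell^{b_\ell}$ and the numbers~$Z_j$
  are positive and depend on~$\mathbf p$ and on the ordering. These
  probabilities add up to at most~$1$. Thus
  $PK\cdot\E[\,\prod_jZ_j^{-1}]\leq1$ for~$\mathbf p$ uniform in~$\Omega$,
  and Jensen's inequality gives
  \begin{equation} \label{eqn:jensen}
    \ln P+\ln K\;\leq\;\sum_{j=1}^u\E[\ln Z_j].
  \end{equation}
  This holds for every ordering, so it also holds for a random ordering
  that is independent of~$\mathbf p$. We take independent uniform numbers
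  $\tau_1,\ldots,\tau_u\in[0,1]$ and process the indices by
  decreasing~$\tau_j$.

  Fix $\mathbf p\in\Omega$ and~$j$, and condition on $\tau_j=\tau$. Let~$p$
  be a point of~$\lambda_j$ that does not occur in~$\mathbf p$. Any two
  lines through~$p$ meet only in~$p$. Therefore the sets
  $\{j':p_{j'}\in\ell\}$, for the $k-1$ lines $\ell\in\mathcal L$
  through~$p$, are pairwise disjoint and do not contain~$j$. The
  number~$r_\ell$ counts the members~$j'$ of the corresponding set with
  $\tau_{j'}<\tau$. So these $k-1$ numbers are independent and have
  means~$\tau b_\ell$, which gives $\E[\omega(p)]\leq\tau^{k-1}$. At
  most~$\sqrt L$ points of~$\lambda_j$ occur in~$\mathbf p$, since
  $p_{j'}\in\lambda_j$ implies $\lambda_{j'}=\lambda_j$. Consequently, the
  conditional expectation of~$Z_j$ is at most $\tau^{k-1}+L^{-1/2}$. By
  Jensen's inequality again,
  \[
    \E[\ln Z_j]\;\leq\;\int_0^1\ln\bigl(\tau^{k-1}+L^{-1/2}\bigr)\,d\tau
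    \;=\;-(k-1)+\varphi_k(L).
  \]
  Substituting this in~\eqref{eqn:jensen} and using
  $\sum_\ell b_\ell=(k-1)u$, we obtain
  \[
    P\;\leq\;e^{u\varphi_k(L)}\prod_{\ell\,:\,b_\ell>0}
    \frac{b_\ell^{b_\ell}e^{-b_\ell}}{b_\ell!}.
  \]
  The lemma follows from Stirling's bound $b!\geq\sqrt{2\pi b}\,(b/e)^b$.
\end{proof}

\begin{lemma} \label{lem:random}
  For every $\varepsilon\in(0,1)$, there is a~$k_0$ such that the following
  holds for all $k\geq k_0$ and all~$L$ that are large enough in terms
  of~$k$ and~$\varepsilon$. Let
  \[
    d=\lfloor(1-\varepsilon)(k\log k)/4\rfloor,\qquad n=L^{k-1},\qquad s=dn.
  \]
  There is a bag~$T$ with $T'\subseteq[L]^k$ and $|T'|\leq s$ such that
  every bag~$W$ with $W'\subseteq T'$ and with the same line sums as~$T$
  has $|W'|>(1-\varepsilon)s$.
\end{lemma}

\begin{proof}
  Choose $p_1,\ldots,p_s\in[L]^k$ uniformly and independently. Let
  $y=(y_1,\ldots,y_s)$ be a vector of non-negative integers. A \emph{zero}
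  of~$y$ is an index~$j$ with $y_j=0$. We say that~$y$ \emph{balances} a
  line~$\ell$ if $\sum_{j:p_j\in\ell}(y_j-1)=0$, and that~$y$ is \emph{bad}
  if it balances all lines and has at least~$\varepsilon s$ zeros.

  It suffices to find points for which no vector is bad. Indeed, let
  $T(p)=|\{j:p_j=p\}|$ and let~$W$ be as in the statement. Put $y_j=W(p_j)$
  if~$j$ is the first index at which the point~$p_j$ occurs, and $y_j=0$
  otherwise. This vector balances all lines and has $s-|W'|$ zeros, so
  $|W'|>(1-\varepsilon)s$.

  A bad vector may differ from the all-ones vector in only a small part of
  the grid, where it has few constraints to satisfy. We account for this as
  follows. A line is \emph{rich} for~$y$ if it contains~$p_j$ for at
  least~$k$ zeros~$j$ of~$y$. A bad vector is \emph{$i$-bad} if no
  direction has fewer rich lines than direction~$i$. Every bad vector is
  $i$-bad for some $i\in[k]$. So it is enough to fix~$i$ and to show that
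  the probability that an $i$-bad vector exists tends to~$0$ as
  $L\to\infty$.

  Let~$\lambda_j$ be the line through~$p_j$ in direction~$i$. For each of
  the~$n$ lines~$\lambda$ in this direction, let
  $\load(\lambda)=|\{j:\lambda_j=\lambda\}|$. This is a binomial variable
  with mean~$d$. With probability tending to~$1$, we have
  \begin{equation} \label{eqn:loads}
    \max_\lambda\,\load(\lambda)\leq\sqrt L
    \qquad\text{and}\qquad
    \sum_\lambda(\load(\lambda)-d)^+\leq2n\sqrt d .
  \end{equation}
  To see this, note that the first condition fails with probability at most
  $nd^a/a!$, where $a=\lceil\sqrt L\,\rceil$. The sum in the second
  condition has mean at most~$n\sqrt d$, and it changes by at most~$1$ when
  one point is moved. By the bounded differences inequality~\cite{McD89},
  the second condition fails with probability at most
  $\exp(-2n^2d/s)=e^{-2n}$.

  From now on, we condition on lines $\lambda_1,\ldots,\lambda_s$ that
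  satisfy~\eqref{eqn:loads}. The points $p_j\in\lambda_j$ remain uniform
  and independent. Call~$y$ an \emph{$f$-candidate} if it has at
  least~$\varepsilon s$ zeros, balances all lines in direction~$i$, and has
  exactly~$f$ rich lines in direction~$i$. This property depends only
  on~$y$ and on $\lambda_1,\ldots,\lambda_s$, and every $i$-bad vector is
  an $f$-candidate for some $f\leq n$.

  \begin{claim} \label{claim:count}
    If~$k_0$ is large enough, then $f$-candidates exist only for
    $f\geq\varepsilon n/2$, and there are at most
    $4^{fd}\,2^{Cnk\log\log k}$ of them, where~$C$ is an absolute constant.
  \end{claim}

  \begin{proof}
    In this proof, all lines are in direction~$i$. By~\eqref{eqn:loads},
    any~$f$ lines have total load at most $fd+2n\sqrt d$. The lines that
    are not rich carry at most~$kn$ zeros in total. Hence
    $\varepsilon dn\leq fd+2n\sqrt d+kn$. For large~$k$ we have
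    $2\sqrt d+k\leq\varepsilon d/2$, and so $f\geq\varepsilon n/2$.

    There are at most~$2^n$ choices for the set of rich lines. On a rich
    line of load~$a$, the~$a$ entries of~$y$ add up to~$a$, which leaves
    $\binom{2a-1}{a}\leq4^a$ choices. On the remaining lines, $y$ is
    determined by the two vectors with entries $(1-y_j)^+$ and $(y_j-1)^+$.
    Since~$y$ balances these lines, the two vectors have the same sum,
    which is at most~$kn$. Each of them can therefore be chosen in at most
    $\binom{s+kn}{kn}\leq(e(d/k+1))^{kn}$ ways. Altogether, the number of
    $f$-candidates is at most
    \[
      2^n\cdot4^{fd+2n\sqrt d}\cdot(e(d/k+1))^{2kn},
    \]
    and the claim follows because $d\leq k\log k$.
  \end{proof}

  \begin{claim} \label{claim:prob}
    If~$L$ is large enough, then each $f$-candidate is $i$-bad with
    probability at most $2^n\,k^{-(k-1)f/2}$.
  \end{claim}

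  \begin{proof}
    Fix an $f$-candidate~$y$, and condition also on the points~$p_j$ with
    $y_j>0$. For each line~$\ell$ that is not in direction~$i$, this fixes
    the non-negative integer
    \[
      b_\ell=\sum_{j\,:\,y_j>0,\ p_j\in\ell}(y_j-1).
    \]
    The vector~$y$ balances~$\ell$ exactly when~$\ell$ contains~$p_j$ for
    precisely~$b_\ell$ zeros~$j$. Thus~$y$ cannot be $i$-bad unless
    $b_\ell\geq k$ for at least~$f$ lines in each of these $k-1$
    directions. If that is the case, then
    Lemma~\ref{lem:anticoncentration}, applied to the zeros of~$y$, bounds
    the probability by $e^{s\varphi_k(L)}k^{-(k-1)f/2}$. For large~$L$ we
    have $d\varphi_k(L)\leq\ln2$, so the first factor is at most~$2^n$.
  \end{proof}

  If $\varepsilon k\geq2$, then the choice of~$d$ gives
  $4^dk^{-(k-1)/2}\leq k^{-(\varepsilon k-1)/2}\leq k^{-\varepsilon k/4}$.
  By the two claims, the conditional probability that an $i$-bad vector
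  exists is at most
  \[
    \sum_{\varepsilon n/2\leq f\leq n}2^{n+Cnk\log\log k}\,k^{-\varepsilon kf/4}
    \;\leq\;
    n\cdot2^{\,n\,(1+Ck\log\log k-(\varepsilon^2/8)\,k\log k)} .
  \]
  If~$k_0$ is large enough in terms of~$\varepsilon$ alone, this is at most
  $n2^{-n}$, which tends to~$0$ as $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
  Fix $m\geq3$. Start with the bag of Lemma~\ref{lem:triangle}, and apply
  Lemma~\ref{lem:lift} to it $m-3$ times, always with the same~$Q$. The
  resulting collection~$D$ over~$H_m$ has
  \[
    w(D)\geq10\,Q^{m+8}
    \qquad\text{and}\qquad
    N(D)=9\,Q^{m+8}+(10m-19)\,Q^{m+7}.
  \]
  The resulting bag has support $T'\times[Q]^{m-3}$, and its projections on
  $m-2$ attributes have $O(Q^{m+7})$ tuples. Letting $Q\to\infty$, we
  obtain a sequence as required for the constant~$10/9$.

  Next, fix $\varepsilon\in(0,1)$ and assume that $k=m-1$ is at least the
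  number~$k_0$ of Lemma~\ref{lem:random}. Apply Lemma~\ref{lem:lift} with
  $Q=L$ to the bag provided by that lemma. The resulting collection~$D$
  over~$H_m$ has
  \[
    w(D)\geq(1-\varepsilon)\,d\,L^k
    \qquad\text{and}\qquad
    N(D)\leq kL^k+dL^{k-1}.
  \]
  The resulting bag has its support in~$[L]^m$, so its projections on $m-2$
  attributes have at most~$L^{k-1}$ tuples. Letting $L\to\infty$, we obtain
  a sequence as required for the constant
  $(1-\varepsilon)d/k\geq(1-\varepsilon)^2(\log k)/4-1/k$. Finally, we
  let~$\varepsilon$ tend to~$0$ sufficiently slowly with~$m$, and we
  take~$c_m$ to be the larger of the constants available for~$m$.
\end{proof}

\section{Witnesses over Arbitrary Schemas} \label{sec:general}

We can now state the main result of the paper.

\begin{theorem} \label{thm:main}
  There is a real-valued function~$\delta$ with $\delta(\kappa)\to0$ as
  $\kappa\to\infty$ such that the following statements hold for every
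  hypergraph~$H$, where $\kappa=\kappa(H)$.
  \begin{enumerate} \itemsep=0pt
  \item If~$H$ is acyclic, then $\gamma(H)=1$.
  \item If~$H$ is cyclic, then
    \[
      \max\bigl\{10/9,\ (1/4-\delta(\kappa))\log\kappa\bigr\}
      \;\leq\;\gamma(H)\;\leq\;(1/2+\delta(\kappa))\log\kappa .
    \]
  \item If~$H$ is cyclic and is a block or a graph, then the same bounds
    hold for the supremum of $w(D)/N(D)$ over the consistent
    collections~$D$ over~$H$.
  \end{enumerate}
\end{theorem}

Three more lemmas are needed. The first one explains the role of~$H_m$: its
linear systems occur over every block with~$m$ hyperedges.

\begin{lemma} \label{lem:simulate}
  Let~$B$ be a block with $m\geq3$ hyperedges, and let~$T$ be a non-empty
  bag over $A_1,\ldots,A_m$. There is a bag~$\widehat T$ over the vertices
  of~$B$ such that the marginals of~$T$ over~$H_m$ and the marginals
  of~$\widehat T$ over~$B$ give the same system~\eqref{eqn:system}, up to
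  renaming rows and columns. Moreover, if a vertex lies in at least two
  hyperedges of~$B$, then the number of values that it takes
  in~$\widehat T$ is at most the size of some projection of~$T'$ on $m-2$
  attributes.
\end{lemma}

\begin{proof}
  Let $X_1,\ldots,X_m$ be the hyperedges of~$B$. For a tuple
  $u=(u_1,\ldots,u_m)$, let~$\widehat u$ be the tuple that assigns to each
  vertex~$A$ of~$B$ the value
  \[
    \widehat u(A)=(u_j : A\notin X_j).
  \]
  Write~$u_{-i}$ for~$u$ with its $i$-th coordinate removed. The
  tuple~$\widehat u[X_i]$ does not involve~$u_i$. It does
  display~$u_j$ for every $j\neq i$, because~$B$ is reduced and so
  $X_i\setminus X_j\neq\emptyset$. Thus~$\widehat u[X_i]$ and~$u_{-i}$
  determine each other. In particular, the map $u\mapsto\widehat u$ is
  injective, and we let~$\widehat T$ be the image of~$T$ under it. Let~$D$
  and~$\widehat D$ be the two collections of marginals. The correspondence
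  between~$u_{-i}$ and~$\widehat u[X_i]$ matches the rows of the two
  systems and their right-hand sides. It also shows that
  $u\mapsto\widehat u$ maps~$J(D)$ into~$J(\widehat D)$ and preserves the
  entries of the matrix.

  It remains to show that this map is onto. Let $t\in J(\widehat D)$. For
  each~$i$, the tuple~$t[X_i]$ corresponds to a tuple $(u^i_j:j\neq i)$ in
  the support of the $i$-th bag of~$D$. Fix~$j$. If~$X_i$ and~$X_{i'}$ are
  adjacent in~$\Gamma_{X_j}$, then they share a vertex $A\notin X_j$.
  Both~$u^i_j$ and~$u^{i'}_j$ are then equal to the entry of~$t(A)$ with
  index~$j$. Since~$B$ has no split, $\Gamma_{X_j}$ is connected, and
  so~$u^i_j$ has the same value~$u_j$ for all $i\neq j$. The tuple
  $u=(u_1,\ldots,u_m)$ belongs to~$J(D)$ and satisfies $\widehat u=t$.

  For the last assertion, note that if $A\in X_i\cap X_{i'}$,
  then~$\widehat u(A)$ involves neither~$u_i$ nor~$u_{i'}$.
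\end{proof}

The other two lemmas serve the upper bound. The first of them shows that
both sides of a split can share the cost of their common hyperedge.

\begin{lemma} \label{lem:glue}
  Let~$D$ be a consistent collection over a hypergraph that has a split
  at~$X$, and let~$D_1$ and~$D_2$ be the restrictions of~$D$ to the two
  sides. Then
  \[
    w(D)\leq w(D_1)+w(D_2)-|R'_X|
    \qquad\text{and}\qquad
    \rk(D)\geq\rk(D_1)+\rk(D_2)-|R'_X| .
  \]
\end{lemma}

\begin{proof}
  Let $(V_1,E_1)$ and $(V_2,E_2)$ be the sides, and let~$W_1$ and~$W_2$ be
  smallest witnesses for~$D_1$ and~$D_2$. Fix $r\in R'_X$, and suppose
  that~$W_i'$ has~$a_i$ tuples that extend~$r$. On both sides, these tuples
  have total multiplicity~$R_X(r)$. We match them by the north-west corner
  rule: take one remaining tuple from each side, output their join with the
  smaller of their remaining multiplicities, and subtract this amount from
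  both. The join exists because $V_1\cap V_2=X$. Each step exhausts a tuple
  and the last step exhausts two, so at most $a_1+a_2-1$ tuples are output.
  Doing this for every~$r$ produces a witness for~$D$ and proves the first
  inequality.

  For the second inequality, view the rows of~$M(D)$ as functions
  on~$J(D)$, and let~$F_i$ be the span of the rows that belong to
  hyperedges in~$E_i$. The set~$J(D)$ is the join of~$J(D_1)$ and~$J(D_2)$,
  both of which project onto~$R'_X$ because~$D$ is consistent. Hence every
  tuple of~$J(D_i)$ extends to a tuple of~$J(D)$, and
  $\dim F_i=\rk(D_i)$. Let $f\in F_1\cap F_2$, and let $t_1,t_2\in J(D)$
  agree on~$X$. The tuple~$t$ that agrees with~$t_1$ on~$V_1$ and
  with~$t_2$ on~$V_2$ is in~$J(D)$, and $f(t_1)=f(t)=f(t_2)$. Thus~$f$
  depends only on the projection on~$X$, which gives
  $\dim(F_1\cap F_2)\leq|R'_X|$. Since $\rk(D)=\dim(F_1+F_2)$, the
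  inequality follows.
\end{proof}

One hyperedge may be shared by arbitrarily many blocks, so it is not enough
to bound $w(D)$ in terms of~$\rk(D)$ on each block. We need a bound that
survives the subtraction of~$|R'_X|$ from both quantities. For integers
$\kappa,g\geq2$, put $\eta_g=\log(g+1)/g$, which is less than~$1$, and
let~$c(\kappa,g)$ be the largest real number~$u$ with
\begin{equation} \label{eqn:defc}
  2(1-\eta_g)\,u\;\leq\;\log(10\kappa u).
\end{equation}
The value $u=1$ satisfies this inequality, so $c(\kappa,g)\geq1$.

\begin{lemma} \label{lem:heavy}
  Let~$D$ be a consistent collection over a hypergraph with at
  most~$\kappa$ hyperedges, and let~$X$ be a hyperedge with
  $R_X(r)\geq g^2$ for all $r\in R'_X$. Then
  \[
    w(D)-|R'_X|\;\leq\;c(\kappa,g)\,\bigl(\rk(D)-|R'_X|\bigr).
  \]
\end{lemma}

\begin{proof}
  Let $M=M(D)$, and let~$W$ be a witness that maximizes $\sum_tW(t)^2$.
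  Distinct integer vectors $U_1,U_2$ with $0\leq U_1,U_2\leq W$ have
  distinct images under~$M$. Otherwise, both $W+(U_1-U_2)$ and
  $W-(U_1-U_2)$ would be witnesses, and one of them would have a larger sum
  of squares than~$W$.

  For $r\in R'_X$, let~$d_r$ be the number of tuples of~$W'$ that
  extend~$r$, let~$t_r$ be one of them of largest multiplicity, and
  let~$S_r$ be the set of the other $d_r-1$ tuples. Let $S=\bigcup_rS_r$
  and $a=|S|=|W'|-|R'_X|$. For $x\in\{0,1\}^S$, define a vector~$U_x$ that
  vanishes outside~$W'$ by setting $U_x(t)=x_t$ for $t\in S$ and
  \[
    U_x(t_r)=
    \begin{cases}
      \sum_{t\in S_r}(1-x_t) & \text{if } d_r\leq g,\\
      0 & \text{if } d_r>g.
    \end{cases}
  \]
  If $d_r\leq g$, then $W(t_r)\geq g^2/d_r\geq d_r$. Hence
  $0\leq U_x\leq W$, and so~$MU_x$ determines~$x$. If~$x$ is chosen
  uniformly at random, then~$MU_x$ has entropy~$a$.

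  The rows~$(X,r)$ are non-zero and have disjoint supports, so they are
  linearly independent. Extend them to a basis of the row space by
  $\rho=\rk(D)-|R'_X|$ further rows. The coordinates of~$MU_x$ in the rows
  of this basis determine~$MU_x$, so their entropies add up to at
  least~$a$.

  The coordinate in row~$(X,r)$ is constant if $d_r\leq g$. Otherwise, it
  takes~$d_r$ values and has entropy at most $\log d_r\leq\eta_g(d_r-1)$,
  since $(\log d)/(d-1)$ decreases with~$d$. These rows therefore
  contribute at most~$\eta_ga$. In particular, $\rho=0$ implies $a=0$. The
  lemma is clear if $a\leq\rho$, so we assume that $a>\rho>0$.

  The coordinate in each of the~$\rho$ further rows is a constant plus a
  linear form in~$x$ with coefficients in $\{-1,0,1\}$. For $t\in S_r$, the
  variable~$x_t$ occurs only in rows that have a~$1$ in column~$t$ or in
  column~$t_r$, and there are at most~$2\kappa$ such rows. Hence the
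  variances of these~$\rho$ coordinates add up to at most~$\kappa a/2$. An
  integer-valued random variable of variance~$v$ has entropy at most
  $\frac12\log(2\pi e(v+\frac1{12}))$; to see this, add an independent
  uniform number from~$[0,1)$ and compare with the normal
  distribution~\cite{CT91}. By the concavity of the logarithm,
  \[
    a\;\leq\;\eta_ga+\frac\rho2\,
    \log\Bigl(2\pi e\Bigl(\frac{\kappa a}{2\rho}+\frac1{12}\Bigr)\Bigr)
    \;\leq\;\eta_ga+\frac\rho2\,\log\frac{10\kappa a}{\rho}.
  \]
  Thus $u=a/\rho$ satisfies~\eqref{eqn:defc}, and
  $w(D)-|R'_X|\leq a\leq c(\kappa,g)\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We prove the lower bounds first and the upper bounds afterwards.

  \paragraph{Step 1.}
  Let~$H$ be cyclic, so that $\kappa\geq3$ by Lemma~\ref{lem:pieces}.
  Let~$B$ be a block of~$H$ with~$\kappa$ hyperedges, and let~$U$ be its
  vertex set. Take the bags~$T_j$ and the collections~$D_j$ of
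  Theorem~\ref{thm:lines} for $m=\kappa$. Form the bags~$\widehat T_j$ of
  Lemma~\ref{lem:simulate}, and extend their tuples by one fixed value on
  all vertices of~$H$ outside~$U$, as in~\cite[Lemma~4]{AK21}. Let~$D_j^*$
  be the resulting collection of marginals over~$H$.

  Every tuple of~$J(D_j^*)$ has the fixed value outside~$U$. By
  Lemma~\ref{lem:pieces}, the bag on a hyperedge outside~$B$ is, apart from
  this fixed value, a marginal of the bag on a hyperedge of~$B$. It thus
  excludes no further tuple from the join, and its equations are sums of
  equations that belong to~$B$. Consequently,
  \[
    w(D_j^*)=w(D_j)
    \qquad\text{and}\qquad
    \rk(D_j^*)=\rk(D_j)\leq N(D_j).
  \]
  It follows that $\gamma(H)\geq c_\kappa$, which is the lower bound in the
  second statement.

  If~$H$ is a block, then $H=B$ and $N(D_j^*)=N(D_j)$. Suppose that~$H$ is
  a graph. Then every vertex of~$B$ lies in at least two edges of~$B$.
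  Indeed, if~$A$ were only in the edge $X=\{A,A'\}$ of~$B$, we could choose
  an edge $Y\neq X$ of~$B$, containing~$A'$ if possible, and~$X$ would be
  isolated in the graph~$\Gamma_Y$ of~$B$, which has at least two nodes. By
  Lemma~\ref{lem:pieces}, an edge of~$H$ outside~$B$ has at most one vertex
  in~$U$. By the last assertions of Lemma~\ref{lem:simulate} and
  Theorem~\ref{thm:lines}, its bag has $o(w(D_j))$ tuples. Hence
  $N(D_j^*)=N(D_j)+o(w(D_j))$. In both cases
  $\liminf_jw(D_j^*)/N(D_j^*)\geq c_\kappa$, which is the lower bound in
  the third statement.

  \paragraph{Step 2.}
  For the upper bounds on~$\gamma(H)$, we may assume that~$H$ is reduced.
  Let~$D$ be a consistent collection over~$H$, and let~$D|B$ denote its
  restriction to a piece~$B$. For a number $c\geq1$, consider the condition
  \begin{equation} \label{eqn:excess}
    w(D|B)-|R'_X|\;\leq\;c\,\bigl(\rk(D|B)-|R'_X|\bigr)
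    \quad\text{for every hyperedge $X$ of $B$.}
  \end{equation}
  If this holds for all blocks of~$H$, then it holds for all pieces, by
  induction on the number of hyperedges. To see this, let~$B$ have a split
  at~$Y$ with sides~$B_1$ and~$B_2$, named so that~$X$ is a hyperedge
  of~$B_1$. By Lemma~\ref{lem:glue} and the induction hypothesis,
  \begin{align*}
    w(D|B)-|R'_X|
    &\leq \bigl(w(D|B_1)-|R'_X|\bigr)+\bigl(w(D|B_2)-|R'_Y|\bigr)\\
    &\leq c\,\bigl(\rk(D|B_1)-|R'_X|+\rk(D|B_2)-|R'_Y|\bigr)\\
    &\leq c\,\bigl(\rk(D|B)-|R'_X|\bigr).
  \end{align*}
  Taking $B=H$ and using $c\geq1$, we conclude that $w(D)\leq c\cdot\rk(D)$
  whenever~\eqref{eqn:excess} holds for all blocks of~$H$.

  If~$H$ is acyclic, then each block~$B$ has at most two hyperedges. The
  matrix $M(D|B)$ is then an identity matrix or the incidence matrix of a
  bipartite graph. It is totally unimodular, so the polytope of
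  non-negative solutions has an integral vertex
  (see~\cite[Section~3]{AK21}), and $w(D|B)\leq\rk(D|B)$. Thus
  \eqref{eqn:excess} holds with $c=1$, and the first statement follows.

  \paragraph{Step 3.}
  Now let~$H$ be cyclic and reduced, let $g\geq2$, and let~$D$ be a
  consistent collection over~$H$. Before we can apply
  Lemma~\ref{lem:heavy}, we have to remove the small multiplicities. Start
  with any witness~$W$. As long as some row~$(X,r)$ has $0<W[X](r)<g^2$,
  delete from~$W$ all tuples that extend~$r$. Each round deletes fewer
  than~$g^2$ tuples. Choose one deleted tuple from each round. Its column
  in~$M(D)$ has a~$1$ in the row of its own round and a~$0$ in the rows of
  all earlier rounds. These columns are linearly independent, so there are
  at most~$\rk(D)$ rounds.

  If no tuple is left, then $w(D)\leq g^2\,\rk(D)$. Otherwise, let~$D_0$ be
  the collection of marginals of the bag that is left. All its non-zero
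  multiplicities are at least~$g^2$. By Lemma~\ref{lem:heavy} and Step~2,
  we have $w(D_0)\leq c(\kappa,g)\,\rk(D_0)$. Moreover, $M(D_0)$ is a
  submatrix of~$M(D)$, so $\rk(D_0)\leq\rk(D)$. Adding the deleted tuples,
  with their multiplicities, to a smallest witness for~$D_0$ gives a
  witness for~$D$. Therefore
  \[
    \gamma(H)\;\leq\;g^2+c(\kappa,g).
  \]
  Take $g=\max\{2,\lfloor(\log\kappa)^{1/3}\rfloor\}$. As
  $\kappa\to\infty$, we have $g^2=o(\log\kappa)$ and $\eta_g\to0$,
  and~\eqref{eqn:defc} gives $c(\kappa,g)=(1/2+o(1))\log\kappa$. This
  proves the upper bound in the second statement. Since
  $\rk(D)\leq N(D)$, it also proves the upper bound in the third.
\end{proof}

Theorem~\ref{thm:main} adds a condition to the known characterizations of
acyclicity. Unlike the local-to-global consistency property
of~\cite{BFMY83,AK21}, this condition has no counterpart for relations,
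where it holds over every schema. Indeed, if tuples of the join are chosen
one at a time so that each covers a new row, then their columns are
linearly independent.

\begin{corollary} \label{cor:acyclic}
  A hypergraph~$H$ is acyclic if and only if $w(D)\leq\rk(D)$ for every
  consistent collection~$D$ of bags over~$H$. A graph~$H$ is a forest if
  and only if $w(D)\leq N(D)$ for every consistent collection~$D$ of bags
  over~$H$.
\end{corollary}

\begin{corollary} \label{cor:classes}
  The function~$\gamma$ is bounded on a class of hypergraphs if and only if
  the degree of cyclicity is bounded on that class. Moreover,
  $\gamma(C_m)=\Theta(\log m)$.
\end{corollary}

The next example shows that the third statement of Theorem~\ref{thm:main}
does not extend to all hypergraphs. This is the reason for working with the
rank.

\begin{example}
  Let~$H_0$ be a cyclic hypergraph, and let $c\geq\gamma(H_0)$ be an
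  integer. For each hyperedge~$X$ of~$H_0$, add~$c$ hyperedges of the form
  $X\cup\{A\}$, each with its own new vertex~$A$. The resulting
  hypergraph~$H$ is cyclic, because the failure of chordality or of
  conformality in~$H_0$ persists. Let~$D$ be a consistent collection
  over~$H$, and let~$D_0$ be its restriction to~$H_0$. Splitting off the
  new hyperedges~$Y$ one at a time and using Lemma~\ref{lem:glue}, we get
  $w(D)\leq w(D_0)+\sum_Y|R'_Y|-c\,N(D_0)\leq N(D)$.
\end{example}

\section{Optimality of the Upper Bound} \label{sec:sharp}

Let~$K_{2,n}$ be the graph with vertices $A,B,C_1,\ldots,C_n$ and with the
edges $\{A,C_i\}$ and $\{B,C_i\}$ for $i\in[n]$. For $n\geq2$, it is a
block of treewidth~$2$, and $\kappa(K_{2,n})=2n$.

\begin{theorem} \label{thm:sharp}
  For every $n\geq3$, there is an explicit consistent collection~$D$
  over~$K_{2,n}$ with a unique witness such that, as $n\to\infty$,
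  \[
    w(D)\;\geq\;(1/2-o(1))\,N(D)\log n,
  \]
  while $N(D)\leq n^{2+o(1)}$ and all multiplicities in~$D$ are at
  most~$n^{1+o(1)}$. In particular,
  $\gamma(K_{2,n})=(1/2+o(1))\log\kappa(K_{2,n})$.
\end{theorem}

The proof embeds many copies of a coin-weighing matrix in~$K_{2,n}$. The
matrix is a variant of Lindstr\"om's~\cite{Lin65}; matrices that work
against all non-negative integer vectors also appear in~\cite{KPW18}. We
include a proof of the version that we need.

\begin{lemma} \label{lem:lindstrom}
  For every $h\geq1$, there is a matrix~$Z$ of zeros and ones with $2^h+h$
  rows and $h2^{h-1}$ columns such that the all-ones vector~$\mathbf1$ is
  the only non-negative integer solution of $Zy=Z\mathbf1$.
\end{lemma}

\begin{proof}
  The columns are the pairs $(\alpha,j)$ with $\alpha\subseteq[h]$ and
  $1\leq j\leq|\alpha|$. For each $\beta\subseteq[h]$ there is a row, which
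  has a~$1$ in column $(\alpha,j)$ if $\beta\cap\alpha$ has odd size and is
  contained in the set of the~$j$ smallest elements of~$\alpha$. For each
  $a\in[h]$ there is also a \emph{counting} row, which has a~$1$ in the
  columns with $|\alpha|=a$.

  Let~$y$ be a solution. We show by downward induction on~$a$ that
  $y_{\alpha,j}=1$ whenever $|\alpha|=a$. Fix $\sigma\subseteq[h]$ with
  $|\sigma|=a$, and add the equations of the rows $\beta\subseteq\sigma$
  with the signs $(-1)^{|\beta|+1}$. If $\sigma\not\subseteq\alpha$,
  then~$y_{\alpha,j}$ gets the coefficient~$0$, as is seen by pairing the
  sets~$\beta$ that differ in a fixed element of $\sigma\setminus\alpha$.
  The variable~$y_{\sigma,j}$ gets the coefficient~$2^{j-1}$. The remaining
  variables equal~$1$ by the induction hypothesis. Hence
  $\sum_j2^{j-1}y_{\sigma,j}=2^a-1$. The binary expansion is the unique
  shortest way of writing a number as a sum of powers of two. So
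  $\sum_jy_{\sigma,j}\geq a$, with equality only if all these variables
  equal~$1$. The counting row for~$a$ forces equality for every~$\sigma$ of
  size~$a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
  Let~$h$ be the largest integer with $2^h+h\leq n$, so that
  $n=\Theta(2^h)$. Take the matrix~$Z$ of Lemma~\ref{lem:lindstrom}, and
  add rows of zeros until it has~$n$ rows. Let $s=h2^{h-1}$ be the number
  of its columns, and let $Q=hs$. For $a\in[Q]$, $c\in[h]$, and $j\in[s]$,
  let~$t_{a,c,j}$ be the tuple with the values
  \[
    A=a,\qquad B=(c,j),\qquad C_i=c\cdot Z_{ij}\quad(i\in[n]).
  \]
  Let~$T$ consist of these~$Q^2$ tuples, each with multiplicity~$1$, and
  let~$D$ be its collection of marginals over~$K_{2,n}$.

  Let~$W$ be a witness for~$D$. In the bag on $\{B,C_i\}$, the value of~$B$
  determines the value of~$C_i$, so $W'\subseteq T'$. Fix~$a$ and~$c$, and
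  put $y_j=W(t_{a,c,j})$. The marginal of~$W$ on $\{A,C_i\}$ has the value
  $\sum_jZ_{ij}y_j$ at~$(a,c)$, while that of~$T$ has the value
  $\sum_jZ_{ij}$. Thus $Zy=Z\mathbf1$, and $y=\mathbf1$. It follows that
  $W=T$ and $w(D)=Q^2=h^22^{h-1}Q$.

  Each bag on $\{B,C_i\}$ has~$Q$ tuples. Each bag on $\{A,C_i\}$ has at
  most $(h+1)Q$ tuples, and only~$Q$ tuples if row~$i$ is zero. Therefore
  \[
    N(D)\;\leq\;2nQ+(2^h+h)hQ\;=\;(1+o(1))\,h2^hQ,
  \]
  and $w(D)/N(D)\geq(1-o(1))h/2$. Every multiplicity in~$D$ is at most
  $Q=n^{1+o(1)}$, and $N(D)\leq n^{2+o(1)}$. The last assertion follows
  from $\rk(D)\leq N(D)$ and Theorem~\ref{thm:main}.
\end{proof}

Atserias and Kolaitis~\cite[Theorem~3]{AK21} proved that~$w(D)$ never
exceeds the sum of $\log(R_X(r)+1)$ over all rows~$(X,r)$. For the
collections just constructed, this sum is at most $(1+o(1))N(D)\log n$. So
their bound is nearly attained in a range where it is superlinear
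in~$N(D)$.

\begin{corollary} \label{cor:superlinear}
  The collections of Theorem~\ref{thm:sharp} satisfy
  \[
    w(D)\geq(1/2-o(1))\sum_{(X,r)}\log(R_X(r)+1)
    \quad\text{and}\quad
    w(D)\geq(1/4-o(1))\,N(D)\log N(D).
  \]
\end{corollary}

\section{Concluding Remarks} \label{sec:conclusions}

For relations and for probability distributions, the rank bounds the size
of a smallest witness over every schema. We showed that, for bags, this
bound holds exactly over the acyclic schemas, and that over a cyclic schema
it fails by a factor proportional to the logarithm of the degree of
cyclicity. Two problems remain open.

The first concerns the constants. Our bounds on~$\gamma(H)$ differ by a
factor of~$2+o(1)$, and we have closed this gap only for~$K_{2,n}$. By
Lemma~\ref{lem:simulate} and Step~1 of the proof of Theorem~\ref{thm:main},
the hypergraph~$H_m$ minimizes~$\gamma$ among all hypergraphs with degree
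of cyclicity~$m\geq3$. Hence an asymptotic formula for all schemas would
follow from the single estimate $\gamma(H_m)\geq(1/2-o(1))\log m$. We do
not know whether this estimate is true, nor do we know the exact value
of~$\gamma(H_3)$.

The second concerns the size of the examples. The collections behind our
general lower bound are at least exponentially large in~$\kappa$.
Over~$H_m$, this cannot be avoided: the Loomis--Whitney inequality gives
$|J(D)|^{m-1}\leq(N(D)/m)^m$, so $w(D)>N(D)$ implies $N(D)>m^m$.
Over~$K_{2,n}$, polynomial size suffices. It would be interesting to know
whether collections of size polynomial in~$m$ can force a ratio
of~$\Omega(\log m)$ over the cycle~$C_m$.

\end{document}
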